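# Range Counting on Planar Shortest Paths: A Short Proof and a Corrected Privacy Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ghosh, Ding, Sarkar and Gao state two bounds for counting events along shortest paths in an undirected $n$-vertex planar graph with unique shortest paths. The first is that $O(\log n)$ out of $O(n\log^2 n)$ stored partial sums answer any query. We give a short, deterministic and self-contained proof in which every stored sum comes from one rule: follow a bundle of shortest paths until it forks. The second is that the queries admit $\varepsilon$-differential privacy with polylogarithmic error. When privacy covers all answers jointly, this is false, as later discrepancy bounds already imply. We give a direct counterexample and a short matching mechanism. For $\varepsilon\le1$ and failure probability $1/n$ per query, the optimal worst-case error is $n^{1/4}/\varepsilon$ up to logarithmic factors.**

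***Index Terms*—range query, planar graphs, shortest paths, partial sums, differential privacy**

## I. Introduction

Sensors on a road network record events such as pick-ups and accidents, and an analyst asks for totals along routes or over districts. Adding the readings one at a time is slow, so one stores *partial sums*, or p-sums, from which every total can be assembled. The events concern individuals, so one would also like the published totals to conceal any single event.

Ghosh, Ding, Sarkar and Gao [11] model the network as a planar graph with $n$ vertices and a reading on each edge. Their main result has two parts.

- **(A)** *Efficiency* [11, Theorem 3.6]. With storage $O(n\log^2 n)$, the total on any shortest path can be obtained from $O(\log n)$ p-sums.
- **(B)** *Privacy* [11, Theorem 3.7]. These totals can be reported with $\varepsilon$-differential privacy, each having error $O(\frac1\varepsilon\log^{3.5}n\,\log\log n\,\log\frac1\delta)$ with probability at least $1-\delta$.

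This paper proves (A) at full strength. **We do not prove (B) in its intended sense, because it is false.** We refute it and prove a replacement that is tight up to logarithmic factors.

### A. Related Work

**Partial Sums on Planar Graphs.** The argument for (A) in [11] uses shortest path separators [14], [18], interval trees on the separators, a random hierarchy of vertices, and a second type of p-sum on a window of $\log\log n$ sampling levels. Its estimates hold in expectation. It ends with the recurrence $M(n)\le 6M(\beta n)+5\log n$ for a constant $\beta$, which by itself gives only a polynomial bound.

**Shortest Paths to a Face.** The closest work to our proof concerns multiple-source shortest paths. Klein [12] showed that a shortest path tree changes $O(n)$ times as its root moves around a face, and stored the trees using persistent dynamic trees. Das, Kipouridis, Probst Gutenberg and Wulff-Nilsen [6] gave a simpler structure, which repeatedly halves the face and contracts subtrees shared by the roots in one half. We take the bound on changes from [12] and the halving from [6]. Combining such structures with separators is standard for distance oracles; see, for example, [15]. Klein has also recently posted a simplified analysis of a multiple-source algorithm [13], which we have not compared with our argument.

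**Private Queries on Shortest Paths.** Deng et al. [8] obtained error $\widetilde O(n^{1/3})$ under pure privacy in general graphs, and Ashvinkumar et al. [1] improved this to $\widetilde O(n^{1/4})$. Bodwin et al. [2] showed that planar shortest paths can have hereditary discrepancy $\widetilde\Omega(n^{1/4})$. Together with [16], this already contradicts (B); Fan, Liu and Zou [10, Appendix A] write out the planar reduction. Tofighi Mohammadi and Ebrahimi [19] prove an $\Omega(n^{1/4}/(\varepsilon\sqrt{\log n}))$ bound for privately releasing planar distances.

### B. Our Contribution

The contribution is the proof of (A) in Section III. It rests on two facts. A shortest path that meets a separator cycle splits into three segments, each lying on one side of the cycle and ending on it. Each such segment is a concatenation of logarithmically many *longest common prefixes* of paths to the cycle.

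This gives at most $3\lceil\log n\rceil+3$ p-sums per query in the worst case. There is one type of p-sum and no randomness, and each query uses a single separator. Compared with [6], defining the stored paths as common prefixes removes the contractions, the reweighting, the orientation test and the analysis of contracted graphs. Those devices give [6] near-linear preprocessing time, which (A) does not require. The proof uses only textbook facts about trees and plane graphs.

As in the statement of (A), query cost means the number of p-sums read. The introduction of [11] calls this cost time. The remark after Theorem 3.5 describes the work needed to locate the p-sums.

Section IV extends (A) to two-dimensional ranges, and Section V treats privacy. The exponent $1/4$ there is known from the works above. We include direct proofs so that the correction to (B) can be checked on its own.

## II. Preliminaries

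### A. Graphs and range queries

The graph $G=(V,E)$ is simple, undirected and planar, with $n\ge2$ vertices and public positive edge lengths. As in [11], shortest paths are unique. Hence they are *consistent*: two shortest paths through vertices $u$ and $v$ coincide between $u$ and $v$. Logarithms are to base 2.

Each edge $e$ has a reading $s(e)\in\mathbb Z_{\ge0}$. A query is a shortest path $P$, and its answer is $s(P)=\sum_{e\in P}s(e)$. We choose a family of *canonical paths*, independent of the readings, and store the p-sum $s(Q)$ of each canonical path $Q$ in one word. A canonical path may be traversed in either direction.

### B. Differential privacy

Two reading vectors are *adjacent* if they differ by one on a single edge. A mechanism $M$ outputs a table with an estimate for every query. It is *$\varepsilon$-differentially private* [9] if
$$\Pr[M(s)\in S]\le \exp(\varepsilon)\Pr[M(s')\in S]$$
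for all adjacent $s,s'$ and all measurable sets $S$ of tables. We write $\mathrm{Lap}(b)$ for the distribution with density $\exp(-|x|/b)/(2b)$.

Definition 2.1 of [11] is worded for one range at a time. If only one answer needs protection, (B) is immediate: adding $\mathrm{Lap}(1/\varepsilon)$ to the exact answer gives error at most $\frac1\varepsilon\ln\frac1\delta$ with probability $1-\delta$. However, Sections II-D, II-F and III of [11] calibrate noise to protect all answers together. We use that meaning throughout.

## III. Path Queries on Planar Graphs

Algorithm 1 gives the construction. The next two subsections supply its steps.

**Algorithm 1** Canonical paths of a planar graph $G$

1. If $G$ has at most two vertices, store its edge, if any, and stop.
2. Triangulate $G$ and find a separator cycle $C$ (Section III-A). Let $H_1$ be $C$ with everything inside it, and let $H_2$ be $C$ with everything outside it.
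3. In each of $H_1$ and $H_2$, store common prefixes of shortest paths to $C$ (Section III-B).
4. Recurse on $H_1-V(C)$ and $H_2-V(C)$.

### A. The separator cycle

To triangulate, add edges with reading zero, each longer than the total length of the current graph. Then perturb the lengths slightly so that distinct paths have distinct lengths. All previous shortest paths remain shortest, and every subgraph now has unique shortest paths.

The following lemma is classical [14], [18].

**Lemma 3.1.** *A plane triangulation on $n$ vertices has a cycle $C$, formed by two shortest paths and one edge, with at most $2n/3$ vertices strictly on each side.*

*Proof:* Fix a shortest path tree. The duals of the non-tree edges form a spanning tree on the $f=2n-4$ faces, of maximum degree at most three. The largest branch at a centroid of this dual tree has between $(f-1)/3$ and $f/2$ faces. Cutting it off leaves two parts of at most $(2f+1)/3$ faces each.

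The cut corresponds to a non-tree edge. Let $C$ consist of this edge and the tree paths from its ends to their lowest common ancestor. The two parts are the two sides of $C$. By Euler's formula, a side with $m$ vertices strictly within it has $2m+|C|-2\ge 2m$ faces. Thus $m\le(2f+1)/6<2n/3$. □

Both $H_1$ and $H_2$ are connected, and $C$ bounds a face in each.

### B. Canonical paths as common prefixes

Let $H$ be $H_1$ or $H_2$, and let $r_1,\dots,r_k$ be the vertices of $C$ in cyclic order. Write $P_i(u)$ for the shortest path in $H$ from $u$ to $r_i$. Let $\sigma_i(u)$ be the vertex after $u$ on this path, with $\sigma_i(r_i)=r_i$.

For an interval $I\subseteq[1,k]$ of indices, make two definitions.

- The path $\pi(u,I)$ is the longest common prefix of the paths $P_i(u)$, $i\in I$. It may consist of $u$ alone.
- The vertex $u$ *forks in* $I$ if $\sigma_i(u)$ is not the same for all $i\in I$.

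Halve $[1,k]$ repeatedly down to singletons. This gives a binary tree of intervals of depth $\lceil\log k\rceil$. The canonical paths of $H$ are

- $\pi(u,[1,k])$, for every vertex $u$;
- $\pi(u,J)$, for every other tree interval $J$ and every $u$ that forks in the parent of $J$.

### C. Counting the p-sums

**Lemma 3.2.** *If $H$ has $m$ vertices, it has at most $m+28m\lceil\log k\rceil$ canonical paths.*

*Proof:* Fix $u$. The sequence $\sigma_1(u),\dots,\sigma_k(u)$ has no subsequence $a,b,a,b$ with $a\ne b$. Indeed, the value $u$ occurs at most once, so $a$ and $b$ would be children of $u$ in the shortest path tree rooted at $u$. Their subtrees would contain vertex-disjoint paths joining two interleaved pairs of vertices on one face, contrary to the Jordan curve theorem.

Call $(u,i)$ a *switch* if $\sigma_i(u)\ne\sigma_{i+1}(u)$. We count switches as for Davenport–Schinzel sequences [7]. At a switch from $a$ to $b$, either $a$ occurs for the last time or $b$ occurs for the first time, since otherwise $b,a,b,a$ is a subsequence. So $u$ has at most $2(\deg u+1)$ switches. Since $H$ has fewer than $3m$ edges, there are at most $14m$ switches in all.

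If $u$ forks in $I$, there is a switch $(u,i)$ with $i,i+1\in I$. Intervals at one depth are disjoint, so each depth has at most $14m$ pairs $(u,I)$ with $u$ forking in $I$. Each pair contributes two canonical paths. □

### D. Answering queries

**Lemma 3.3.** *Every path $P_i(u)$ is a concatenation of at most $\lceil\log k\rceil+1$ canonical paths of $H$.*

*Proof:* Let $[1,k]=I_0\supset I_1\supset\dots\supset I_h=\{i\}$ be the tree intervals containing $i$. Put $u_0=u$, and let $u_{j+1}$ be the last vertex of $\pi(u_j,I_j)$. A suffix of a shortest path is shortest, and $\pi(u_h,\{i\})=P_i(u_h)$. Therefore
$$P_i(u)=\pi(u_0,I_0)\,\pi(u_1,I_1)\cdots\pi(u_h,I_h).$$

The first piece is canonical. For $j<h$, the paths $P_l(u_j)$, $l\in I_j$, continue beyond their common prefix as $P_l(u_{j+1})$. There are at least two of them, so they do not all stop at $u_{j+1}$. By maximality of the prefix, they do not all take the same next step. Hence $u_{j+1}$ forks in $I_j$, and $\pi(u_{j+1},I_{j+1})$ is canonical. □

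**Lemma 3.4.** *A shortest path $P$ that meets $C$ is a concatenation of three segments, possibly trivial, each of which has an end on $C$ and lies in $H_1$ or in $H_2$.*

*Proof:* A path with no interior vertex on $C$ lies in $H_1$ or in $H_2$. Cut $P$ at its first and last vertices $z,z'$ on $C$. The two outer segments are then as required.

Let $Q,Q'$ be the shortest paths forming $C$. If one of them contains both $z$ and $z'$, the middle segment runs along it by consistency. Otherwise, say $z\in Q$ and $z'\in Q'$. By consistency, the middle segment meets $Q$ in an initial subpath and $Q'$ in a final subpath. What lies between these, if anything, has no interior vertex on $C$, so it lies in $H_1$ or $H_2$. Both graphs contain $C$, so the whole middle segment lies in one of them. □

We can now prove (A).

**Theorem 3.5.** *An undirected $n$-vertex planar graph with unique shortest paths has $O(n\log^2n)$ canonical paths such that every shortest path is a concatenation of at most $3\lceil\log n\rceil+3$ of them. Thus, with storage $O(n\log^2 n)$, every query is answered exactly by adding $O(\log n)$ p-sums.*

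*Proof:* Run Algorithm 1. By Lemma 3.1, the recursion has depth $O(\log n)$. The graphs at one depth are vertex-disjoint, so by Lemma 3.2 they contribute $O(n\log n)$ canonical paths together.

A shortest path that avoids $C$ lies in one of the two recursive graphs and is shortest there. Follow it down until it reaches a base case, which is immediate, or meets the current cycle. In the latter case Lemma 3.4 gives three segments. Each is a shortest path in $H_1$ or $H_2$ with an end on $C$, so Lemma 3.3 applies to it. Canonical paths containing added edges are never used and may be dropped. □

*Remark (locating the p-sums).* Let the record of $\pi(u,I)$, with last vertex $w$, point to the records of $\pi(w,J)$ for the two children $J$ of $I$. The p-sums are then read in $O(\log n)$ time once $C$, $z$, $z'$ and the sides of the three segments are known. One scan of $P$ finds these data, using $O(\log n)$ words per vertex and edge to record positions in the recursion. We do not claim $O(\log n)$ time from the two endpoints alone. That would be an exact distance oracle, and the procedure in [11] also works from the path itself.

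## IV. Other Range Queries Using p-sums

The nonprivate extensions in [11] follow as well. For regions we use the differential form of Sarkar and Gao [17].

**Corollary 4.1.** *Let $G$ be a connected plane graph with unique shortest paths. With storage $O(n\log^2n)$, each of the following is obtained exactly from $O(q\log n)$ stored sums:*

1. *the total of the edge readings on a concatenation of $q$ shortest paths;*
2. *for counts placed on bounded faces, the total inside a cycle formed by $q$ shortest paths.*

*Proof:* The first claim is immediate from Theorem 3.5. For the second, route each face's count to the outer face through the dual graph. Let $\theta(e)$ be the net amount crossing the directed edge $e$ from left to right. The sum of $\theta$ counterclockwise around a cycle is the net outflow, which equals the count inside. Store the sum of $\theta$ along each canonical path, and negate it when the path is traversed backwards. □

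## V. The Cost of Differential Privacy

The noise on a p-sum must be scaled to the *largest* number of p-sums containing one edge. Lemma 3.4 of [11] addresses only the *average* number. We show that no mechanism can repair this step.

### A. A counterexample to polylogarithmic error

Fix $k\ge2$ and a permutation $\rho$ of $[k]=\{1,\dots,k\}$. Take the $n=2k(k+1)$ vertices $(t,y)$ with $0\le t\le k$ and $1\le y\le2k$. For each *step* $t\in[k]$, join $(t-1,y)$

- to $(t,y)$ by a *level* edge of length $k^2$;
- to $(t,y+1)$, if $y<2k$, by a *rising* edge of length $k^2+\rho(t)$.

The straight-line drawing is planar, and there are at most $4k^2$ edges.

For $a,b\in[k]$, let $P_{a,b}$ start at $(0,b)$, take $k$ steps, and rise exactly when $\rho(t)\le a$. Its length is less than $k^3+k^2$, so every path with more than $k$ edges is longer. A $k$-edge path with the same ends rises exactly $a$ times, and $P_{a,b}$ uses the $a$ cheapest steps. Hence $P_{a,b}$ is the unique shortest path between its ends. A small perturbation breaks ties for all other pairs.

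These paths are digital segments in the sense of Christ, Pálvölgyi and Stojaković [5]. The lower bound of [19] uses such paths with the bit-reversal order and restricted invertibility. We use a random order and a second moment estimate, in the spirit of the trace bound of Chazelle and Lvov [4].

Put $h=\sum_{d=1}^k1/d$, and let $|P\cap P'|$ count common edges.

**Lemma 5.1.** *For some $\rho$, we have $\sum_{P,P'}|P\cap P'|^2\le5k^4h$, where $P$ and $P'$ range over the paths $P_{a,b}$.*

*Proof:* Choose $\rho$ uniformly. Fix $a,b,a'$, put $d=|a-a'|$, and consider
$$S=\sum_{b'}|P_{a,b}\cap P_{a',b'}|^2.$$
If $d=0$, then $S=k^2$, because distinct vertical translates are disjoint.

If $d\ge1$, *mark* the steps with $\min(a,a')<\rho(t)\le\max(a,a')$. They form a uniformly random $d$-subset of $[k]$. The height difference between $P_{a,b}$ and $P_{a',b'}$ is monotone and changes exactly at marked steps.

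Now $S$ counts triples $(b',t,t')$ for which the two paths share their edges at steps $t$ and $t'$. In such a triple, $t$ determines $b'$, and no step between $t$ and $t'$ inclusive is marked. At most $2k$ ordered pairs $(t,t')$ span exactly $\ell$ steps, and these steps are all unmarked with probability at most $(1-d/k)^\ell$. Thus
$$\mathbb E S\le 2k\sum_{\ell\ge1}(1-d/k)^\ell\le 2k^2/d.$$
Each $d\ge1$ arises from at most two values of $a'$. The expected total is therefore at most $k^2(k^2+4k^2h)\le5k^4h$. □

**Theorem 5.2.** *For infinitely many $n$ there is a weighted $n$-vertex planar graph with unique shortest paths for which the following holds. Let $0<\varepsilon\le1$. If an $\varepsilon$-differentially private mechanism answers each query, on every input, within error $\alpha$ with probability at least $1-1/n$, then*
$$\alpha=\Omega\!\left(\frac{n^{1/4}}{\varepsilon\sqrt{\log n}}\right).$$

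*Proof:* Take $\rho$ from Lemma 5.1, and let $A$ be the incidence matrix of the $k^2$ paths $P_{a,b}$ against the edges. The eigenvalues of $AA^{\mathsf T}$ are nonnegative and sum to $k^3$, and their squares sum to at most $5k^4h$. So those exceeding $\tau=10kh$ sum to at most $k^3/2$.

Let $\Pi$ be the orthogonal projection onto the eigenspaces with eigenvalue at most $\tau$, and put $B=\Pi A$. Its operator norm satisfies $\|B\|^2\le\tau$. For the columns indexed by an edge $e$, put $w_e=\langle B_e,A_e\rangle=\|B_e\|^2$. Then $\sum_ew_e\ge k^3/2$, and Cauchy–Schwarz gives
$$\sum_e w_e^2\ge \frac{(k^3/2)^2}{4k^2}=\frac{k^4}{16}. \tag{1}$$

Let $T=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$, and draw $s$ uniformly from $\{0,T\}^E$. Let $Y$ be the vector of estimates for the $k^2$ paths, clipped to $[0,Tk]$. Clipping preserves privacy and does not increase the error. With $Z=Y-As$, the accuracy assumption gives
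$$\mathbb E\|Z\|^2\le k^2\left(\alpha^2+\frac{T^2k^2}{n}\right)\le k^2(\alpha^2+T^2). \tag{2}$$

Fix $e$ and condition on all other readings. Let $s^0$ and $s^1$ be the completions with $s(e)=0$ and $s(e)=T$, and write $\mathbb E_0,\mathbb E_1$ for expectations on these inputs. Put $X=\langle B_e,Y-As^0\rangle$. Then $\langle B_e,Z\rangle$ equals $X$ on input $s^0$ and $X-Tw_e$ on input $s^1$.

The two inputs are $T$ adjacency steps apart, and $\exp(-\varepsilon T)\ge1/3$. Hence $\mathbb E_1g(Y)\ge\frac13\mathbb E_0g(Y)$ for every nonnegative measurable $g$. The conditional mean of $\langle B_e,Z\rangle^2$ is therefore
$$\tfrac12\mathbb E_0X^2+\tfrac12\mathbb E_1(X-Tw_e)^2\ \ge\ \tfrac16\mathbb E_0\big[X^2+(X-Tw_e)^2\big]\ \ge\ \frac{T^2w_e^2}{12}.$$
Remove the conditioning, sum over $e$, and use (1):
$$\tau\,\mathbb E\|Z\|^2\ge\mathbb E\|B^{\mathsf T}Z\|^2\ge \frac{T^2k^4}{192}.$$
With (2), this gives $\alpha^2+T^2\ge T^2k/(1920h)$. Since $k=\Theta(\sqrt n)$ and $h=\Theta(\log n)$, the theorem follows for large $k$. □

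At $\delta=1/n$, statement (B) promises $\alpha=O(\frac1\varepsilon\log^{4.5}n\log\log n)$. Thus (B) is false.

Restricting to unit lengths does not rescue it. Before perturbing, subdivide each edge into unit edges and put its reading on one of them. The graph now has $n=\Theta(k^4)$ vertices, and each $P_{a,b}$ is still the only shortest path between its ends. The same proof gives $\alpha=\Omega(n^{1/8}/(\varepsilon\sqrt{\log n}))$, however other ties are broken.

### B. A nearly matching mechanism

The upper bound combines a greedy path cover, as used in [1], [2], with the binary tree mechanism of [3].

**Theorem 5.3.** *On an undirected $n$-vertex planar graph with unique shortest paths, there is an $\varepsilon$-differentially private mechanism that, for every $0<\delta\le1/2$, answers each query with error*
$$O\!\left(\frac1\varepsilon\, n^{1/4}\log^{3/4}n\,\log\frac1\delta\right)$$
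*with probability at least $1-\delta$.*

*Proof:* Put $g=\lceil(n\log^3n)^{1/2}\rceil$ and $L=\lceil\log g\rceil+1$. While some shortest path has at least $g$ ungrouped edges, make $g$ of them a group, ordered along that path. This creates at most $3n/g$ groups.

Build a balanced binary tree of intervals on each group, and release each interval's sum with independent $\mathrm{Lap}(L/\varepsilon)$ noise. Release each ungrouped reading with independent $\mathrm{Lap}(1/\varepsilon)$ noise. One event changes either at most $L$ interval sums or one ungrouped reading, each by one. So the joint density changes by a factor of at most $\exp(\varepsilon)$.

A query path has fewer than $g$ ungrouped edges. By consistency, it meets each group in a consecutive run, which is a disjoint union of at most $2L$ tree intervals. Add the corresponding released values. The error $W$ is a sum of independent $\mathrm{Lap}(b_j)$ variables with
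$$\nu^2:=\sum_jb_j^2\le\frac{g+6nL^3/g}{\varepsilon^2}=O\!\left(\frac{\sqrt n\log^{3/2}n}{\varepsilon^2}\right).$$
Finally,
$$\mathbb E\exp\big(\pm W/(2\nu)\big)=\prod_j\left(1-\frac{b_j^2}{4\nu^2}\right)^{-1}\le\frac43,$$
so Markov's inequality gives $\Pr[|W|>2\nu\ln(3/\delta)]\le\delta$. □

This mechanism uses different p-sums from those of Theorem 3.5. It stores $O(n)$ of them and reads $O(\sqrt n\log^{3/2}n)$ per query.

## VI. Conclusion

Separator cycles and longest common prefixes suffice to express every shortest path of a planar graph with unique shortest paths through $O(\log n)$ of $O(n\log^2n)$ stored sums. The polylogarithmic privacy bound of [11] does not hold when all answers are protected together, and the correct worst-case dependence on $n$ is $n^{1/4}$ up to logarithmic factors. We have not determined whether a logarithm can be removed from the storage in Theorem 3.5, nor the exact power of the logarithm in the private error.
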